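\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Der}{Der}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}

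\title{One First-Order Query Suffices for Every Analytic Model:\protect\\
Generic Identification and Rational Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A first-order oracle returns one loss value and one gradient. We prove
that a single such reply, at a random parameter, identifies almost every
realizable target of every real-analytic model with finitely many
outputs. This covers matrices and tensors of any rank on any mask, and
networks of any depth with analytic activations on any fixed inputs. The
loss may be squared error, Kullback--Leibler divergence or any other
nondegenerate analytic Bregman divergence. If loss values are withheld,
two steps of gradient descent identify almost every target, for all but
countably many step sizes. For polynomial least squares the target is a
rational function of the query and reply; we construct this function and
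derive a finite-grid bound. The proofs use the method of characteristics
and analytic continuation to connect a distant query with the zero of the
loss. Exceptional targets do occur: a smooth point of a $d$-dimensional
model can remain ambiguous after $d-2$ replies, on an open set of queries.
\end{abstract}

\section{Introduction}

Fitting a nonlinear model usually begins with one evaluation of the loss
and its gradient at a random parameter. How much of the unknown target
does this first evaluation reveal? On a $d$-dimensional model the gradient
imposes $d$ equations, which can have exponentially many solutions. The
loss imposes one more. We show that this last equation removes every false
solution, almost surely, on every real-analytic model.

Lou, Tian and Liu \citep{lou2026} found this effect in masked rank-one
least squares. They proved it for masks whose nontrivial blocks are even
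cycles or parallel paths of length three, and showed that on $r$
six-cycles the gradient alone can leave $3^r$ candidates. Their proofs
solve the cycle equations block by block. Such equations are not available
in higher rank, for tensors or for neural networks. Our result shows that,
for almost every target, the effect requires no special structure.

The difficulty is that the last equation brings no new randomness. The
query that determines the loss has already determined the false
candidates. A dimension count cannot settle the matter: if one subtracts a
query-independent constant from the loss, there are still $d+1$
observations, but the last can become redundant
(Section~\ref{sec:utility}). A proof must use the fact that the loss
vanishes at the target, although the query may lie in a different basin.

\paragraph{Separation along characteristics.}
Theorem~\ref{thm:main} is the identification result. For squared error its
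mechanism is geometric. Through a typical query runs a curve of
predictions along which the residual, projected to the tangent space at
the target $B$, keeps its direction. If a branch of false candidates $C$
reproduces the reply on a set of positive measure, this curve lies in the
perpendicular bisector of $B$ and $C$. The curve need not approach $B$.
However, its affine hull contains $B$, because this holds for queries near
the target and is an analytic condition. Since $B$ is not on the bisector,
no such branch exists. A related argument along the gradient flow shows
that two descent steps identify the target without any loss value
(Theorem~\ref{thm:steps}).

\paragraph{Exact reconstruction and its limits.}
For polynomial least squares, the characteristics can be computed from the
model alone. Differentiating along them gives linear equations for the
target, and one orthogonal projection gives a rational formula for it
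(Theorem~\ref{thm:rational}). The denominator is a public certificate of
uniqueness. We also obtain a finite-grid bound for every polynomial model
and Lipschitz stability on compact parameter sets. We make no claim that
decoding is efficient. Our guarantees concern almost every target, and
Proposition~\ref{prop:exceptional} shows that this restriction is needed
in general. On its particular masks, \citep{lou2026} gives the finer
conclusion for every target that is nonzero on cycle edges.

\paragraph{Relation to identification theory and gradient inversion.}
It is known that $d+1$ \emph{independently} generic measurements identify a
fixed point of a $d$-dimensional analytic or algebraic family
\citep{sontag1996,breiding2023,gesmundo2025}, and that $2d+1$ identify all
points at once \citep{sontag2002,alberti2026a}. Sontag \citep{sontag2026}
allows the first $d$ to be prescribed, under a Jacobian condition, but the
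last is still drawn afresh. Recent one-experiment theorems assume linear
dependence on the unknown coefficients \citep{boulle2026}, or that the
input derivative of a response difference has rank above $2d$
\citep{alberti2026b}. For a first-order oracle on a $d$-dimensional model,
that rank is at most $d$ at a typical query. Gradient inversion
\citep{zhu2019,geiping2020,wang2023} recovers training inputs by using the
layer structure of a network, and Yang \citep{yang2026} identifies teacher
spectra of quadratic networks from learning curves. Here the inputs are
public, the architecture is arbitrary, and the unknown labels may far
outnumber the parameters. Our rational formula is analogous to the
separation of critical points by the Euclidean distance polynomial
\citep{ottaviani2018}, where the data point moves freely in the ambient
space. Two of our tools are classical: the invariance of Cauchy
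characteristics \citep{bryant1991}, and spans of iterated Lie derivatives,
as used in nonlinear observability \citep{hermann1977}.

Section~\ref{sec:model} states the identification theorems, and
Section~\ref{sec:utility} isolates the contribution of the loss.
Section~\ref{sec:decoding} constructs the decoder.
Section~\ref{sec:proof}, which depends only on Section~\ref{sec:model},
proves separation. Section~\ref{sec:regular} examines the hypotheses.

\section{Observation model and main results}\label{sec:model}

Let $\Theta\subseteq\R^p$ be open and connected, and let
$\Omega\subseteq\R^N$ be open. An \emph{analytic model} is a nonconstant
real-analytic map $\Phi:\Theta\to\Omega$, known to the observer. It need
not be injective or of constant rank. Given a loss $\ell$ and a target
$B\in\Omega$, put
\begin{equation}
 f_B(\theta)=\ell(\Phi(\theta),B),\qquad
 \rho_B(\theta)=\bigl(f_B(\theta),\nabla f_B(\theta)\bigr).
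 \label{eq:reply}
\end{equation}
Following \citep{lou2026}, we call $\rho_B(\theta)$ the \emph{complete
reply} at the query $\theta$. The object to be recovered is the output
vector $B$. Throughout, smooth means $C^\infty$ and null sets refer to
Lebesgue measure.

\begin{definition}\label{def:loss}
An analytic function $\ell:\Omega\times\Omega\to[0,\infty)$ is an
\emph{admissible loss} if the following hold.
\begin{enumerate}
\item[(A1)] $\ell(y,B)=0$ exactly when $y=B$, and the Hessian
$H_B=\nabla_y^2\ell(B,B)$ is positive definite.
\item[(A2)] There is an analytic map $\alpha:\Omega\to\R^m$ such that, for
all $B,C\in\Omega$ and $\lambda\in\R$, some $w\in\R^m$ satisfies
\[
 \{y:\ell(y,C)-\ell(y,B)=\lambda\}=\{y:\inner w{\alpha(y)}=0\}.
\]
\end{enumerate}
\end{definition}

Squared error $\frac12\norm{y-B}^2$, for any inner product, is admissible
with $\alpha(y)=(1,y)$. More generally, let $\psi$ be analytic with
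positive definite Hessian on a convex $\Omega$. Its Bregman divergence
$\psi(B)-\psi(y)-\inner{\nabla\psi(y)}{B-y}$ is admissible with
$\alpha(y)=(1,\nabla\psi(y))$, and the reversed divergence is admissible
with $\alpha(y)=(1,y)$. This includes Kullback--Leibler divergence on a
product of open simplices, written in affine coordinates. The Cauchy loss
$\sum_i\log(1+(y_i-B_i)^2)$ is admissible too: exponentiate, and let
$\alpha$ list the monomials of degree at most $2N$.

\begin{definition}\label{def:families}
A \emph{target family of dimension $d\geq1$} is a map $\Psi=\Phi\circ\tau$,
where $\tau:T\to\Theta$ is smooth on an open subset $T$ of a Euclidean
space, and $D\Psi$ has rank $d$ almost everywhere. A \emph{competitor class
of dimension at most $d$} is a set covered by the images of countably many
smooth maps into $\Omega$, each defined on an open subset of a Euclidean
space and of rank at most $d$ everywhere.
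\end{definition}

The main example is $\tau=\mathrm{id}$, since an analytic map on a
connected domain has its maximal rank almost everywhere. Other choices
describe targets from a submodel, such as a teacher narrower than the
queried network. The set where $D\Psi$ has rank above $d$ is open and
null, hence empty. Thus $\Psi(T)$ is itself a competitor class of
dimension at most $d$.

\begin{theorem}[One complete reply]\label{thm:main}
Let $\Phi$ be an analytic model and $\ell$ an admissible loss. For almost
every $\eta\in\Theta$, the complete reply at almost every query identifies
$B=\Phi(\eta)$ among all points of $\Phi(\Theta)$.

More generally, let $\Psi$ be a target family of dimension $d$ and
$\mathcal C$ a competitor class of dimension at most $d$. For almost every
$(\theta,t)\in\Theta\times T$,
\[
 C\in\mathcal C\ \text{ and }\ \rho_C(\theta)=\rho_{\Psi(t)}(\theta)
 \quad\Longrightarrow\quad C=\Psi(t).
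\]
\end{theorem}

The first assertion follows from the second by Fubini's theorem. Thus one
may fix the target outside a null set and then draw the query from any
absolutely continuous law. Competitors need not be generic, bounded or
produced by the same model. For instance, $\mathcal C$ may include the
outputs of all ReLU architectures of dimension at most $d$.

Training records often contain iterates but no loss values. Gradient
descent with step size $s>0$ produces
\begin{equation}
 \theta_1=\theta-s\nabla f_B(\theta),\qquad
 \theta_2=\theta_1-s\nabla f_B(\theta_1).\label{eq:steps}
\end{equation}
Here the second query is determined by the first reply, so it too brings
no new randomness.

\begin{theorem}[Two gradient steps]\label{thm:steps}
Let $\Psi$ be a target family of an analytic model with an admissible
loss, and write $B=\Psi(t)$.
\begin{enumerate}
\item[(i)] For almost every $(\theta,t)$, the vectors $\nabla f_B(\theta)$
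and $\nabla^2f_B(\theta)\nabla f_B(\theta)$ identify $B$ in $\Psi(T)$.
Hence so does any initial segment of the gradient flow from $\theta$.
\item[(ii)] Let $\Theta$ be convex. For every $s>0$ outside a countable
set, and almost every $(\theta,t)$ with $\theta_1\in\Theta$, the iterates
$\theta,\theta_1,\theta_2$ identify $B$ in $\Psi(T)$.
\end{enumerate}
\end{theorem}

No convergence is assumed: the conclusion also covers runs that end in a
spurious local minimum.

\begin{corollary}[Low-rank models and networks]\label{cor:models}
One complete reply at a random query identifies the target almost surely
in each of the following settings.
\begin{enumerate}
\item[(i)] Factorized least squares for matrices, or for tensors in CP
format, on any nonempty mask. The target consists of the observed entries
given by almost any factors of rank $r\geq1$. The query has any rank
$r'\geq r$, and all arrays of rank at most $r$ compete.
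\item[(ii)] Any network with analytic layers, on any fixed finite list of
inputs, under squared error or, for softmax outputs, Kullback--Leibler
loss. The target is the output list of almost any teacher with this
architecture, and all such teachers compete.
\end{enumerate}
In both settings two gradient steps also suffice, for all but countably
many step sizes. This last assertion holds for cross-entropy loss as well.
\end{corollary}
\begin{proof}
In (i), the model is polynomial and $\tau$ pads the factors with zero
columns. In (ii), take $\tau=\mathrm{id}$; a constant model needs no proof.
Cross-entropy differs from Kullback--Leibler loss by a function of $B$, so
it has the same gradients.
\end{proof}

Analytic layers include tanh, sigmoid, softplus and GELU activations,
softmax attention, and normalization with a positive offset in the
variance.

\section{Information separation and its numerical stability}\label{sec:utility}

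The gradient can be exponentially ambiguous at almost every query. Let
$\Phi(\theta)=(\cos\theta_i,\sin\theta_i)_{i\leq p}$ and $B=\Phi(\eta)$.
Under squared error,
\[
 f_B(\theta)=\sum_i\bigl(1-\cos(\theta_i-\eta_i)\bigr),\qquad
 \partial_if_B(\theta)=\sin(\theta_i-\eta_i).
\]
The gradient leaves the sign of each cosine free, giving $2^p$ candidates.
The loss selects one sign pattern.

The normalization of the loss is essential. Let $\Phi$ be a homogeneous
polynomial map of degree $\delta$, again under squared error. Euler's
identity gives
\begin{equation}
 f_B(\theta)-\tfrac12\norm B^2
 =\delta^{-1}\inner\theta{\nabla f_B(\theta)}-\tfrac12\norm{\Phi(\theta)}^2.
 \label{eq:euler}
\end{equation}
The objective on the left has the same gradients and minimizers as $f_B$,
but its value adds nothing to its gradient. On the six-cycle flowers of
\citep{lou2026}, it retains all $3^r$ candidates on an open set of targets
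and queries.

With an admissible loss, identification tolerates small errors.

\begin{proposition}[Lipschitz stability]\label{prop:stable}
In the setting of Theorem~\ref{thm:main}, let $T_0\subset T$ be compact.
For almost every $(\theta,t)$ there is $\Lambda<\infty$ such that, with
$B=\Psi(t)$,
\[
 \norm{C-B}\leq\Lambda\norm{\rho_C(\theta)-\rho_B(\theta)}
 \qquad\text{for all }C\in\Psi(T_0).
\]
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:stable}.
\end{proof}

If $t\in T_0$ and the reply is observed with error at most $\varepsilon$,
any best-fitting candidate in $\Psi(T_0)$ is therefore within
$2\Lambda\varepsilon$ of $B$. The constant depends on the query and target.
The two-cycle example of \citep{lou2026} shows that it cannot be uniform.

\section{Exact public-input decoding}\label{sec:decoding}

In this section $\Theta=\R^p$, $\Omega=\R^N$ and
$\ell(y,B)=\frac12\sum_i(y_i-B_i)^2$. The model $\Phi$ is polynomial, with
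coefficients in a field $\FF\subseteq\R$. Replies at complex arguments are
defined by the same polynomials, without conjugation.

\subsection{A rational formula for the target}

Uniqueness over $\R$ does not by itself give a rational inverse, as
$x\mapsto x^3$ shows. The following construction provides one. We write
$\iota_X$ for contraction of a differential form with $X$.

\medskip
\noindent\textbf{Algorithm 1: Construction of the decoder.}
Input: the polynomial map $\Phi$.
\begin{enumerate}
\item Eliminate $\eta$ from $(z,g)=\rho_{\Phi(\eta)}(\theta)$, obtaining a
prime ideal of $\FF[\theta,z,g]$. Let $\LL$ be the fraction field of the
quotient.
\item Put $\omega=\dd z-\sum_jg_j\,\dd\theta_j$. Compute a basis of the
$\LL$-vector space
\[
 \mathcal X=\{X\in\Der_\FF\LL:(\iota_X\dd\omega)\wedge\omega=0\}.
\]
\item Start with the pairs
$(\partial_j\Phi,\inner{\partial_j\Phi}\Phi-g_j)\in\LL^N\times\LL$, for
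$j\leq p$. For each listed pair $(w,y)$ and each basis element $X$, adjoin
$(Xw,Xy)$. Repeat until the span of the first components stops growing.
This takes at most $N$ rounds.
\item Choose pairs whose first components form a basis of that span. Let
$A$ have these columns, and let $y$ list the second components. Return
\begin{equation}
 \Phi+A(A^TA)^{-1}(y-A^T\Phi)\in\LL^N.\label{eq:decoder}
\end{equation}
\end{enumerate}

The construction is run once for each model. For $\FF=\mathbb Q$, it uses
only elimination, differentiation and linear algebra.

\begin{theorem}[Rational decoding and checked uniqueness]\label{thm:rational}
The rational function \eqref{eq:decoder} is well defined and equals the
target. In particular, there are $R_0,\ldots,R_N\in\FF[\theta,z,g]$ such
that
\begin{equation}
 R_0\bigl(\theta,\rho_B(\theta)\bigr)\,B_i
 =R_i\bigl(\theta,\rho_B(\theta)\bigr),\qquad 1\leq i\leq N,
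 \label{eq:rational}
\end{equation}
for all $\theta\in\C^p$ and all $B$ in the Zariski closure of $\Phi(\C^p)$.
The polynomial $R_0(\theta,\rho_{\Phi(\eta)}(\theta))$ in $(\theta,\eta)$
is nonzero.
\end{theorem}

Appendix~\ref{app:rational} derives this from the lemmas of
Section~\ref{sec:proof}. Whenever $R_0$ is nonzero at the observed query
and reply, the target is unique, even among complex and border-rank
competitors. In field-theoretic terms, the loss is a primitive element of
the finite extension $\FF(\theta,B)/\FF(\theta,\nabla f_B(\theta))$.

\subsection{A finite-grid bound for every polynomial model}

\begin{corollary}[Grid bound]\label{cor:grid}
Let $\Phi$ have degree at most $\delta$. There is a proper algebraic subset
$E\subset\R^p$ with the following property. Fix $\eta\notin E$, and draw
the coordinates of $\theta$ independently and uniformly from a set of
$\nu$ real numbers. The complete reply fails to identify $\Phi(\eta)$ in
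$\Phi(\C^p)$ with probability at most $(2\delta)^{p+1}/\nu$.
\end{corollary}
\begin{proof}
We use three standard degree bounds \citep{heintz1983}. The irreducible
components of a complex affine set defined by $e$ equations of degree at
most $D$ have total degree at most $D^e$. Taking the closure of a linear
image does not increase degree. A proper irreducible subvariety of degree
$D$ lies in a hypersurface of degree at most $D$.

Apply the first bound to the $p+1$ equations
$\rho_{\Phi(\eta)}(\theta)=\rho_{\Phi(\eta')}(\theta)$ in $\C^{3p}$. Let
$Y$ be a component on which $\Phi(\eta)-\Phi(\eta')$ is not identically
zero. By \eqref{eq:rational} and irreducibility,
$R_0(\theta,\rho_{\Phi(\eta)}(\theta))$ vanishes on $Y$. The projection of
$Y$ to $(\theta,\eta)$ therefore lies in a hypersurface of degree at most
$\deg Y$. Multiplying over these components gives a nonzero polynomial of
degree at most $(2\delta)^{p+1}$ that vanishes at every ambiguous pair. Let
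$E$ be the set of real $\eta$ at which it vanishes identically in
$\theta$. Finally, a nonzero polynomial of degree $D$ vanishes on at most a
fraction $D/\nu$ of the grid \citep{schwartz1980}.
\end{proof}

For rank-$r$ matrices of size $n_1\times n_2$, the bound is
$4^{r(n_1+n_2)+1}/\nu$ on every mask. Linearly many random bits per query
coordinate therefore suffice.

\section{Global separation}\label{sec:proof}

We first organize the gradient-compatible candidates into countably many
smooth branches. We then compute the loss gap of any branch that is
stationary along a suitable vector field. Each identification theorem
follows by choosing such a field.

Two elementary facts are used repeatedly. First, a nonzero analytic
function on $\Theta$ has a null zero set. Second, for a smooth function $h$
and a measurable subset $S$ of its domain,
\begin{equation}
 h=0\text{ a.e.\ on }S\quad\Longrightarrow\quad
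 \dd h=0\text{ a.e.\ on }S.\label{eq:density}
\end{equation}
Indeed, $\{h=0,\ \dd h\ne0\}$ is a smooth hypersurface and hence null.

\subsection{Branches of the gradient fiber}\label{sec:branches}

Let $\Xi$ be a smooth map of rank at most $d$. By the constant rank
theorem, its rank-$d$ locus is a countable union of open sets on which
\begin{equation}
 \Xi=\Xi\circ\sigma\circ\pi.\label{eq:chart}
\end{equation}
Here $\pi$ is a submersion onto an open subset of $\R^d$, $\sigma$ is a
smooth section of $\pi$, and $\Xi\circ\sigma$ is an immersion. We call
$\Xi\circ\sigma$ a \emph{chart} of $\Xi$.

A chart of a target family is again a target family. Our assertions depend
on $t$ only through $\Psi(t)$, and submersions pull null sets back to null
sets. It therefore suffices to draw the target from one chart, leaving the
competitors unchanged. From now on $\Psi=\Phi\circ\tau$ is an immersion on
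an open set $T\subseteq\R^d$, with coordinate $b$. Write $B=\Psi(b)$ and
\begin{equation}
 F(\theta,b)=f_B(\theta),\quad P=\partial_bF\in\R^d,\quad
 M=\partial_\theta P\in\R^{d\times p},\quad\Delta=\det(MM^T).
 \label{eq:PM}
\end{equation}
These functions are smooth in $(\theta,b)$ and analytic in $\theta$.

\begin{lemma}\label{lem:rank}
For every $b$, we have $P(\tau(b),b)=0$ and $\Delta(\tau(b),b)>0$.
Consequently $\Delta>0$ almost everywhere on $\Theta\times T$.
\end{lemma}
\begin{proof}
The loss attains its minimum on the diagonal, so both its partial gradients
vanish there. This gives $P(\tau(b),b)=0$. Differentiating
$\nabla_y\ell(B,B)=0$ in $B$ shows that the mixed Hessian of $\ell$ at
$(B,B)$ is $-H_B$. Hence
\[
 M(\tau(b),b)\,D\tau(b)=-D\Psi(b)^TH_B\,D\Psi(b),
\]
which is invertible. Thus $M(\tau(b),b)$ has rank $d$, and
$\Delta(\cdot,b)$ is a nonzero analytic function.
\end{proof}

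Let $\Psi':T'\to\Omega$ be a smooth immersion of an open set
$T'\subseteq\R^d$, and put $G(\theta,c)=f_{\Psi'(c)}(\theta)$. For a
$d$-element set $I\subseteq\{1,\ldots,p\}$, let $\nabla_I$ denote the
corresponding coordinates of the $\theta$-gradient. A \emph{branch} from
$\Psi$ to $\Psi'$ is a diffeomorphism
$(\theta,b)\mapsto(\theta,c(\theta,b))$ from an open set
$O\subseteq\Theta\times T$ onto an open subset of $\Theta\times T'$ such
that, for some $I$,
\begin{equation}
 (\nabla_IG)(\theta,c(\theta,b))=\nabla_IF(\theta,b)\quad\text{on }O,
 \label{eq:branch}
\end{equation}
and $\partial_b\nabla_IF$ and $\partial_c\nabla_IG$ are invertible at these
points. Its \emph{candidate} at $(\theta,b)$ is $C=\Psi'(c(\theta,b))$.

\begin{lemma}[Countably many branches]\label{lem:branches}
Let $\Xi:U\to\Omega$ be smooth of rank at most $d$. There are countably
many branches from $\Psi$ to charts of $\Xi$ such that the following holds
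for almost every $(\theta,b)$. If
$\nabla f_{\Xi(u)}(\theta)=\nabla f_B(\theta)$, then $\Xi(u)$ is the
candidate of one of these branches at $(\theta,b)$, and the map
$u'\mapsto\nabla f_{\Xi(u')}(\theta)$ has rank $d$ at $u$.
\end{lemma}
\begin{proof}
Cover $\{\Delta>0\}$ by countably many open sets $O_0$, on each of which
$\Pi(\theta,b)=(\theta,\nabla_IF)$ is a diffeomorphism onto an open subset
of $\R^{p+d}$ for some $I$. Fix $O_0$ and $I$. By Sard's theorem, the
critical values of the smooth map
\[
 \Theta\times U\to\R^{p+d},\qquad
 (\theta,u)\mapsto\bigl(\theta,\nabla_If_{\Xi(u)}(\theta)\bigr)
\]
form a null set. Discard its preimage under $\Pi$ in $O_0$.

At a remaining $(\theta,b)$, every gradient-compatible $u$ gives a regular
point. Thus $\partial_u\nabla_If_{\Xi(u)}(\theta)$ has rank $d$. This
derivative factors through $D\Xi(u)$, so $\Xi$ has rank $d$ at $u$. Hence
$u$ lies in one of the countably many sets on which \eqref{eq:chart} holds.
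For the chart $\Psi'=\Xi\circ\sigma$, the map
$\Pi'(\theta,c)=(\theta,\nabla_IG)$ has invertible derivative at
$(\theta,\pi(u))$. Cover the locus where $D\Pi'$ is invertible by countably
many open sets $O_1$ on which $\Pi'$ is a diffeomorphism onto its image.
The maps $(\Pi'|_{O_1})^{-1}\circ\Pi$, defined on
$O_0\cap\Pi^{-1}(\Pi'(O_1))$, are the required branches.
\end{proof}

\subsection{Transport of the loss gap to the target}

For an analytic vector field $V$ on $\Theta$, let $\gamma_\theta$ be its
maximal trajectory through $\theta$. We also write $V$ for differentiation
along the field. Say that $V$ \emph{reaches} $B$ if $B$ lies in the closure
of $\Phi(\gamma_\theta)$ for all $\theta$ in some nonempty open set. This
open set may be very small. The next lemma extends a linear consequence of
reaching $B$ to almost all trajectories.

\begin{lemma}[Span continuation]\label{lem:span}
If $V$ reaches $B$, then for almost every $\theta\in\Theta$,
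\begin{equation}
 \alpha(B)\in W(\theta):=\spn\{V^k(\alpha\circ\Phi)(\theta):k\geq0\}.
 \label{eq:span}
\end{equation}
At every such $\theta$, if $C\in\Omega$ and $f_C-f_B$ is constant on
$\gamma_\theta$, then that constant is $\ell(B,C)$.
\end{lemma}
\begin{proof}
Put $a=\alpha\circ\Phi$. Trajectories are analytic in time. Hence a linear
functional annihilates $a(\gamma_\theta)$ exactly when it annihilates all
the time derivatives $V^ka(\theta)$. Therefore
$W(\theta)=\spn a(\gamma_\theta)$. This subspace is closed, so
\eqref{eq:span} holds on a nonempty open set $\Theta_0$.

Let $\kappa$ be the maximum of $\dim W(\theta)$ over $\Theta$. Choose
indices for which
\[
 \xi=V^{k_1}a\wedge\cdots\wedge V^{k_\kappa}a
\]
is not identically zero. Wherever $\xi\ne0$, its factors form a basis of
$W(\theta)$. It follows that the analytic map $\xi\wedge\alpha(B)$ vanishes
on $\Theta_0$, and hence on the connected set $\Theta$. This proves
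\eqref{eq:span} outside the null set $\{\xi=0\}$.

Now suppose that $f_C-f_B=\lambda$ on $\gamma_\theta$, and take $w$ from
(A2). Then $w$ is orthogonal to $a(\gamma_\theta)$, hence to $W(\theta)$,
and hence to $\alpha(B)$. By (A2) again,
$\lambda=\ell(B,C)-\ell(B,B)=\ell(B,C)$.
\end{proof}

Below, a family of fields $V(\theta,b)\in\R^p$ is viewed as a field on
$\Theta\times T$ with $Vb=0$.

\begin{proposition}[Gap of a stationary branch]\label{prop:transport}
Let $V(\theta,b)$ be smooth on $\Theta\times T$. Suppose that, for every
$b$, the field $V(\cdot,b)$ is analytic and reaches $\Psi(b)$. Consider a
branch and a measurable set $S\subseteq O$ on which
\[
 \nabla f_C(\theta)=\nabla f_B(\theta),\qquad Vc=0
\]
almost everywhere. Then, almost everywhere on $S$,
\begin{equation}
 f_C(\theta)-f_B(\theta)=\ell(B,C).\label{eq:gap}
\end{equation}
\end{proposition}
\begin{proof}
Treating $\theta,b,c$ as independent variables, define
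\[
 h_0=G(\theta,c)-F(\theta,b),\qquad
 h_{k+1}=\inner{V(\theta,b)}{\nabla_\theta h_k}.
\]
Let $\bar h_k(\theta,b)=h_k(\theta,b,c(\theta,b))$ on $O$. The chain rule
gives
\[
 V\bar h_k=\bar h_{k+1}+\inner{\partial_ch_k}{Vc}.
\]
Equality of gradients gives $\bar h_1=0$ almost everywhere on $S$. By
\eqref{eq:density} and induction, all $\bar h_k$ with $k\geq1$ vanish
almost everywhere on $S$.

Fix a point where they all vanish, and freeze its values of $B$ and $C$.
The numbers $\bar h_k(\theta,b)$ are the time derivatives of $f_C-f_B$
along the trajectory of $V(\cdot,b)$ through $\theta$. By analyticity,
$f_C-f_B$ is constant on that trajectory. The set of $(\theta,b)$ where
\eqref{eq:span} fails is Borel, since it is described by countably many
rank conditions on continuous matrices. By Lemma~\ref{lem:span} and
Fubini's theorem, it is null. Outside it, the same lemma gives
\eqref{eq:gap}.
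\end{proof}

\subsection{Equal replies share their characteristics}

We now construct a field along which the direction of $P$ is constant and
which has a source at the target parameter. Put $x=\theta-\tau(b)$ and
\begin{equation}
 V=\Delta\,x+M^T\adj(MM^T)\,(P-Mx).\label{eq:field}
\end{equation}

\begin{lemma}[Characteristic field]\label{lem:field}
The field \eqref{eq:field} is smooth on $\Theta\times T$ and analytic in
$\theta$. It satisfies $VP=\Delta P$, and $V(\cdot,b)$ reaches $\Psi(b)$
for every $b$.
\end{lemma}
\begin{proof}
The formula is polynomial in $x$, $P$ and $M$, and
\[
 VP=MV=\Delta Mx+\Delta(P-Mx)=\Delta P.
\]
Fix $b$. By Lemma~\ref{lem:rank}, $P-Mx=O(\norm x^2)$ and
$\Delta_0:=\Delta(\tau(b),b)>0$. Thus $V=\Delta_0x+O(\norm x^2)$, so
$\inner Vx\geq\frac12\Delta_0\norm x^2$ on a small ball about $\tau(b)$.
Every trajectory starting in this ball converges to $\tau(b)$ in backward
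time.
\end{proof}

\begin{lemma}[Stationarity]\label{lem:stationary}
For a branch, let $S\subseteq O$ be the set where
$\rho_C(\theta)=\rho_B(\theta)$. The field \eqref{eq:field} satisfies
$Vc=0$ almost everywhere on $S$.
\end{lemma}
\begin{proof}
Put $Q(\theta,b)=(\partial_cG)(\theta,c(\theta,b))$. The function
$G(\theta,c(\theta,b))-F(\theta,b)$ vanishes on $S$, and its differential
on $O$ is
\[
 \inner{\nabla f_C(\theta)-\nabla f_B(\theta)}{\dd\theta}
 +\sum_iQ_i\,\dd c_i-\sum_iP_i\,\dd b_i.
\]
The first term vanishes on $S$. By \eqref{eq:density}, almost everywhere on
$S$,
\begin{equation}
 \sum_iP_i\,\dd b_i=\sum_iQ_i\,\dd c_i.\label{eq:one-form}
\end{equation}
Apply \eqref{eq:density} to the coefficients of the difference of these
one-forms. Their exterior derivatives then agree almost everywhere on $S$:
\begin{equation}
 \sum_i\dd P_i\wedge\dd b_i=\sum_i\dd Q_i\wedge\dd c_i.\label{eq:two-form}
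\end{equation}

Fix a point where both identities hold. Since $M$ has rank $d$ on $O$, the
$2d$ covectors $\dd P_i,\dd b_i$ are independent. Taking the $d$th exterior
power of \eqref{eq:two-form} shows that the $2d$ covectors
$\dd Q_i,\dd c_i$ are independent too. Contract \eqref{eq:two-form} with
$V$. Using $Vb=0$, $VP=\Delta P$ and \eqref{eq:one-form}, we obtain
\[
 \Delta\sum_iQ_i\,\dd c_i=\sum_i(VQ_i)\,\dd c_i-\sum_i(Vc_i)\,\dd Q_i.
\]
Comparing the coefficients of $\dd Q_i$ gives $Vc_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:branches} to each of the countably many maps covering
$\mathcal C$. Outside a null set, every competitor with the same reply is
the candidate of one of countably many branches. Fix a branch, and let $S$
be the set where the complete replies agree. Lemmas~\ref{lem:field}
and~\ref{lem:stationary} verify the hypotheses of
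Proposition~\ref{prop:transport}. Hence
$\ell(B,C)=f_C(\theta)-f_B(\theta)=0$ almost everywhere on $S$, and (A1)
gives $C=B$ there. A countable union of null sets is null, which completes
the proof.
\end{proof}

\subsection{Separation without the loss value}

For Theorem~\ref{thm:steps} we use the gradient field. The loss gap is now
unobserved, but \eqref{eq:gap} fixes its sign. Exchanging target and
competitor will give the opposite sign.

\begin{lemma}\label{lem:gradient}
For every $B\in\Phi(\Theta)$, the field $-\nabla f_B$ reaches $B$.
\end{lemma}
\begin{proof}
This is the classical length argument of {\L}ojasiewicz
\citep{lojasiewicz1984}. Let $B=\Phi(\eta)$, so that $f_B(\eta)=0$. His
gradient inequality for analytic functions gives $\mu\in(0,1)$ and $K>0$
with $f_B^\mu\leq K\norm{\nabla f_B}$ on a closed ball about $\eta$. Along
the flow in this ball, while $f_B>0$, the function $f_B^{1-\mu}$ decreases
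at rate at least $(1-\mu)K^{-1}\lVert\dot\theta\rVert$. The length
travelled from $\theta$ is therefore at most
$Kf_B(\theta)^{1-\mu}/(1-\mu)$. A trajectory starting sufficiently near
$\eta$ thus stays in the ball and converges to a stationary point. There
the inequality gives $f_B=0$, so $\Phi=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
(i) Apply Lemma~\ref{lem:branches} with $\Xi$ equal to the entire target
family, and fix a branch. Let $S\subseteq O$ be the set where
\begin{equation}
 \nabla f_C(\theta)=\nabla f_B(\theta),\qquad
 \nabla^2f_C(\theta)\nabla f_C(\theta)=\nabla^2f_B(\theta)\nabla f_B(\theta).
 \label{eq:second-order}
\end{equation}
Put $V=-\nabla_\theta F$. Differentiating \eqref{eq:branch} along $V$ gives
\[
 (\nabla^2f_C\,V)_I+(\partial_c\nabla_IG)\,Vc=(\nabla^2f_B\,V)_I.
\]
On $S$ the Hessian terms agree, so $Vc=0$. Lemma~\ref{lem:gradient} and
Proposition~\ref{prop:transport} give \eqref{eq:gap} almost everywhere on
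$S$.

The chart $\Psi'$ is itself a target family, and the inverse of our branch
is a branch from $\Psi'$ to $\Psi$. Condition \eqref{eq:second-order} is
symmetric, and diffeomorphisms preserve null sets. The same argument
therefore gives $f_B(\theta)-f_C(\theta)=\ell(C,B)$ almost everywhere on
$S$. Adding the two identities yields $\ell(B,C)+\ell(C,B)=0$, so $C=B$.
The statement about the flow follows from $\dot\theta=-\nabla f_B$ and
$\ddot\theta=\nabla^2f_B\nabla f_B$.

(ii) It suffices to treat one of the countably many charts and branches.
Let $S'\subseteq O$ be the set where the first equation in
\eqref{eq:second-order} holds and the second fails. By (i), up to a null
set, it contains every point with a false gradient-compatible candidate. At
a point of $S'$, put
\[
 e(s)=\nabla(f_C-f_B)\bigl(\theta-s\nabla f_B(\theta)\bigr).
\]
Then $e'(0)\ne0$, and $C$ produces the same iterates \eqref{eq:steps}
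exactly when $e(s)=0$.

For rational $r>0$ and real $0<s\leq r$, let $S_{s,r}\subseteq S'$ be the
Borel set where $\theta-r\nabla f_B(\theta)\in\Theta$ and $e(s)=0$. At such
a point, convexity makes $e$ analytic near $[0,r]$, so it has finitely many
zeros there. Thus, for fixed $r$, each point belongs to only finitely many
of the sets $S_{s,r}$.

Equip $O$ with a probability measure equivalent to Lebesgue measure. In any
infinite sequence of sets of measure at least $\varepsilon>0$, some point
occurs infinitely often. Hence, for fixed $r$ and $\varepsilon$, only
finitely many $s$ give $S_{s,r}$ measure at least $\varepsilon$. It follows
that, for $s$ outside a countable set, every $S_{s,r}$ is null. Since
$\Theta$ is open, the union of $S_{s,r}$ over rational $r\geq s$ contains
every point of $S'$ with $\theta_1\in\Theta$ and $e(s)=0$.
\end{proof}

\section{Regularity of the target and the model}\label{sec:regular}

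\subsection{A smooth target with persistent ambiguity}

On cactus masks, one reply identifies every actual rank-one target that is
a smooth point of the model \citep{lou2026}. This does not extend to
general models. Changing one weight in symmetric rank-one least squares
can make almost $d$ replies insufficient.

\begin{proposition}[Exceptional smooth target]\label{prop:exceptional}
For every $d\geq3$, there are a polynomial least-squares model of dimension
$d$, a smooth point $B$ of its image, and a nonempty open set of
$(d-2)$-tuples of queries with the following property. For each such tuple,
some $C\ne B$ in the image gives the same complete reply as $B$ at all
$d-2$ queries.
\end{proposition}
\begin{proof}
Let $\Phi(a,u)=a\,uu^T$ for $(a,u)\in\R\times\R^d$. Equip symmetric
matrices with the positive definite inner product
$\inner XY=\tr(XY)-\frac45X_{11}Y_{11}$. Away from zero, the image is a
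smooth manifold of dimension $d$. Take
\[
 B=4e_1e_1^T,\qquad C=-vv^T,\qquad v=(1,w),\quad w\in\R^{d-1},\quad w^Tw=1.
\]
Both matrices have squared norm $16/5$, and $(B-C)_{11}=5$. Hence
\[
 f_C(a,u)-f_B(a,u)=\inner{a\,uu^T}{B-C}
 =a\bigl(4u_1^2+(u^Tv)^2-4u_1^2\bigr)=a\,(u^Tv)^2.
\]
The replies therefore agree whenever $u^Tv=0$. Choose queries with
$u^{(j)}$ near $e_{j+1}$ for $1\leq j\leq d-2$. The equations
$(u^{(j)})^Tv=0$ define a line of vectors $w$ passing near the origin. This
line contains a unit vector.
\end{proof}

The order $d$ is optimal: for any fixed target, $p+1$ independently generic
loss values suffice by \citep[Theorem~1]{sontag1996}, and here $p=d+1$.

\subsection{The remaining hypotheses}

Three planar examples, all under squared error, show the role of the other
assumptions on the model and the families.

Analyticity cannot be weakened to smoothness. Take a smooth S-shaped curve
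containing the three segments $[0,1]\times\{j\}$, $j=-1,0,1$. A query on
the middle segment cannot distinguish $(x,1)$ from $(x,-1)$.

The targets must be realizable by the queried model. If the model is a line
and the targets lie on a circle centered on that line, then mirror images
give the same reply.

Finally, the competitor dimension cannot be raised to $d+1$. If the model
is a circle and $\mathcal C=\R^2$, the reflection of $B$ in the tangent
line at $\Phi(\theta)$ gives the same reply as $B$.

\section{Conclusion}

On every analytic model, one loss value and one gradient at a random
parameter determine almost every realizable target. Two gradient steps
carry the same information, and for polynomial least squares the target is
a rational function of the query and reply. All three results come from
continuing the linear span of a trajectory from a neighborhood of the
target to almost every query. It remains open which models allow efficient
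decoding, and whether the conclusions hold for population losses with
infinitely many independent outputs, where Lemma~\ref{lem:span} does not
apply.

\appendix
\section{Correctness of the rational decoder}\label{app:rational}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Let $d$ be the maximal rank of $\Phi$. After reordering coordinates, choose
$\tau(b)=(b,\eta^0)$ with $\eta^0\in\mathbb Q^{p-d}$ so that
$\Psi=\Phi\circ\tau$ has maximal rank $d$. The Zariski closures of
$\Psi(\C^d)\subseteq\Phi(\C^p)$ are irreducible of dimension $d$, hence
equal. A polynomial identity in $(\theta,B)$ may therefore be checked with
$B=\Psi(b)$. In particular, $z\mapsto F$ and $g\mapsto\nabla_\theta F$
embed $\LL$ in $\KK=\FF(\theta,b)$. The results of
Section~\ref{sec:proof} apply on the open set of real $b$ where $\Psi$ is
an immersion, and this set has full measure.

\emph{The characteristic derivations.}
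By Lemma~\ref{lem:rank}, the functions $\theta,g$ have Jacobian rank $p+d$,
so $\KK/\LL$ is finite. In characteristic zero, derivations extend uniquely
across finite extensions, and
$\Der_\FF\KK=\KK\otimes_\LL\Der_\FF\LL$. In $\KK$ we have
\[
 \omega=\sum_iP_i\,\dd b_i\ne0,\qquad
 \iota_X\dd\omega=\sum_i(XP_i)\,\dd b_i-\sum_i(Xb_i)\,\dd P_i,
\]
and the $2d$ differentials $\dd b_i,\dd P_i$ are independent. The equations
defining $\mathcal X$ are linear over $\LL$, so their solution space
commutes with extension of scalars. Thus
\[
 \KK\mathcal X=\{X\in\Der_\FF\KK:Xb=0,\ XP\in\KK P\}.
\]
Every $X\in\mathcal X$ therefore annihilates $B$. The field $V$ of
\eqref{eq:field} has coefficients in $\FF[\theta,b]$, and it belongs to
$\KK\mathcal X$ by Lemma~\ref{lem:field}.

\emph{The linear equations.}
Each initial pair $(w,y)$ in Step~3 satisfies $y=\inner wB$, because
$g_j=\inner{\partial_j\Phi}{\Phi-B}$. Since $XB=0$, the pair $(Xw,Xy)$
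satisfies the same relation. Hence $y=A^TB$ in Step~4.

Let $\mathcal W\subseteq\KK^N$ be the $\KK$-span of the columns of $A$. By
the stopping rule and the Leibniz rule, $\mathcal W$ is stable under
$\KK\mathcal X$, and in particular under $V$. It contains every
$\partial_j\Phi$. It therefore contains $V\Phi$, and so $V^k\Phi$ for all
$k\geq1$.

\emph{The projection.}
Apply Lemmas~\ref{lem:span} and~\ref{lem:field} with $\alpha(y)=(1,y)$. At
almost every real $(\theta,b)$, the vector $(1,B)$ is a combination of
$(1,\Phi)$ and the vectors $(0,V^k\Phi)$, $k\geq1$. The coefficient of
$(1,\Phi)$ must be one, so
\[
 B-\Phi\in\spn\{V^k\Phi:k\geq1\}.
\]
Discard the poles of $A$, the poles of the countably many coefficients
expressing the $V^k\Phi$ in its columns, and the zeros of one nonzero
maximal minor of $A$. These form a null set. At the remaining points, $A$
is a real matrix of full column rank whose column space contains $B-\Phi$.
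Thus $A^TA$ is invertible and
\[
 B-\Phi=A(A^TA)^{-1}A^T(B-\Phi)=A(A^TA)^{-1}(y-A^T\Phi).
\]
A rational identity valid almost everywhere holds in $\KK$. Hence
\eqref{eq:decoder} is well defined and equals $B$. Writing its coordinates
as $R_i/R_0$, with $R_0\ne0$ in $\LL$, gives \eqref{eq:rational}.
\end{proof}

\section{Stability on compact parameter sets}\label{app:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\Xi$ denote the entire target family. Fix a query and target outside
the null sets of Theorem~\ref{thm:main} and Lemma~\ref{lem:branches}. By
compactness, it suffices to prove the inequality for parameters near each
$u\in T_0$.

If $\rho_{\Xi(u)}(\theta)\ne\rho_B(\theta)$, then near $u$ the reply
difference is bounded away from zero and $\norm{\Xi-B}$ is bounded.
Otherwise Theorem~\ref{thm:main} gives $\Xi(u)=B$. By
Lemma~\ref{lem:branches}, near $u$ we can write $\Xi=\Psi'\circ\pi$ as in
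\eqref{eq:chart}, and $c\mapsto\nabla f_{\Psi'(c)}(\theta)$ has injective
derivative at $c_0=\pi(u)$. For $c$ near $c_0$ and suitable constants,
\[
 \norm{\Psi'(c)-B}\leq\Lambda_1\norm{c-c_0}
 \leq\Lambda_2\norm{\nabla f_{\Psi'(c)}(\theta)-\nabla f_B(\theta)}.
 \qedhere
\]
\end{proof}

\end{document}
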